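# Representation of Conditional Densities and the Range of Lyapunov Exponents in Stochastic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Summary

Consider a Markov chain with a smooth, strictly positive conditional density on a compact connected manifold without boundary, of dimension $d\ge2$. We prove that the chain is generated exactly by independent random diffeomorphisms which preserve its stationary distribution. This is a smooth form of the Birkhoff–von Neumann theorem. We then show that any $d$ distinct real numbers are the Lyapunov exponents of some system of random smooth maps with this same conditional density. The maps can be taken to be diffeomorphisms if and only if the sum of the numbers is at most zero. Hence, unless the way in which the noise enters is restricted, no test for chaos based on the series has power above its size. Moments of order less than one of the separation of nearby orbits can be made to decay at any exponential rate. The first moment, in contrast, is bounded below in terms of the Fisher information about the initial value, and an explicit condition on the conditional density forces it to grow exponentially.

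*Some key words:* Birkhoff–von Neumann theorem; Conditional density function; Fisher information; Identifiability; Lyapunov exponent; Random diffeomorphism; Sensitivity to initial values.

## 1 Introduction

There are two ways of asking whether a noisy system $X_t=F(X_{t-1},e_t)$ is sensitive to its initial value. One may start it from two neighbouring states, feed both copies the same noise, and record the rate at which they separate. This gives the Lyapunov exponents of Crutchfield *et al.* (1982) and Kifer (1986), on which the usual tests for chaos rest (McCaffrey *et al.* 1992; Shintani and Linton 2004). Alternatively, one may compare the conditional distributions of $X_m$ given the two states. This is the approach of Yao and Tong (1994) and of Fan, Yao and Tong (1996), who used the Fisher information about the initial value, and who regarded the measurement of stochastic sensitivity as an open problem. Observations of the series can reveal its conditional density and nothing more. Behind that problem, therefore, lies a definite question: what does the conditional density say about the maps $F(\cdot,e)$ and their exponents?

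It is known not to say everything. Isotropic Brownian flows in the plane all move a single point by Brownian motion, yet their largest exponent can have either sign (Le Jan 1985; Baxendale and Harris 1986). Such examples leave open whether a given density confines the exponents to some range, or can exclude invertible dynamics. We settle both questions for smooth positive densities on compact connected manifolds without boundary, of dimension $d\ge2$.

Our first result is that every such density is generated by random diffeomorphisms, each preserving the stationary distribution. The question of which chains come from random smooth maps or diffeomorphisms goes back to Kifer (1986, §1.1). Blumenthal and Corson (1970) obtained continuous maps. Quas (1991) obtained smooth maps, which need not be invertible. Jost *et al.* (2015) gave further sufficient conditions, including conditions for diffeomorphisms. In the measure-preserving setting, Sudakov (1979) treated doubly stochastic densities by means of measurable maps, and Brenier and Gangbo (2003) proved approximation by diffeomorphisms. We know of no earlier exact representation of a general positive density by diffeomorphisms.

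Our second result is that the density places no bound on the exponents. Every list of $d$ distinct numbers occurs, and it occurs for diffeomorphisms precisely when its sum is not positive. We do not classify lists with repetitions, but we show that they can be impossible for diffeomorphisms. We also identify the point at which the density begins to matter. It is the first moment of the separation, and there the Fisher information of Fan *et al.* (1996) supplies a lower bound.

Several ideas in the proofs are borrowed. Permuting small cubes by diffeomorphisms is a device of Anosov and Katok (1970). That a derivative can be altered almost freely, with little change in the function, is familiar from Peetre (1975), Alberti (1991) and Goldstein *et al.* (2025). We compute exponents by averaging over rotations, as in Newman (1986), and pass from approximate to exact spectra by a topological argument, as do Bochi *et al.* (2022) for deterministic systems. The main new step is Lemma 1, which corrects any sufficiently small error in a doubly stochastic density exactly, using volume-preserving diffeomorphisms.

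Section 2 treats the representation problem and Section 3 treats sensitivity. Two examples run through both sections. The proofs are in the appendix.

## 2 Representation of a conditional density by random maps

### 2.1 Models

Let $\{X_t\}$ be a Markov chain on a state space $M$. We impose two conditions.

(C1) $M$ is a compact connected $C^\infty$ manifold without boundary, of dimension $d\ge2$.

(C2) With respect to a smooth volume on $M$, the conditional density $g(y|x)$ of $X_1$ given $X_0=x$ is strictly positive and $C^\infty$ in $(x,y)$.

The chain then has a unique stationary distribution $\pi$, which has a smooth positive density. From now on densities on $M$ are taken with respect to $\pi$, so that

$$\int g(y|x)\,\pi(dy)=\int g(y|x)\,\pi(dx)=1. \tag{2.1}$$

We fix a Riemannian metric whose volume is $\pi$.

A *model* for $g$ is a probability measure $\mu$, with compact support in $C^\infty(M,M)$, such that if $\phi$ has law $\mu$ then $\phi(x)$ has density $g(\cdot|x)$ for every $x$. With $\phi_1,\phi_2,\ldots$ drawn independently from $\mu$, the system

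$$X_t=\phi_t(X_{t-1})\qquad(t\ge1) \tag{2.2}$$

has conditional density $g$. We write $\Phi_m=\phi_m\circ\cdots\circ\phi_1$. Coding $\phi_t$ by a real random variable $e_t$ puts (2.2) in the form $X_t=F(X_{t-1},e_t)$, where $F$ is measurable in $e$ and each of its derivatives in $x$ is bounded.

A model is *invertible* if its support consists of diffeomorphisms. It is *conservative* if, in addition, each of them preserves $\pi$.

### 2.2 A representation theorem

The Birkhoff–von Neumann theorem states that a doubly stochastic matrix is an average of permutation matrices. In view of (2.1), the following is its smooth counterpart.

**Theorem 1.** *Under (C1) and (C2), $g$ has a conservative model, all of whose maps are isotopic to the identity.*

**Remark.** Neither $d\ge2$ nor positivity can simply be dropped. Consider $X_t=2X_{t-1}+\sigma\epsilon_t$ modulo 1.

On the circle, homeomorphisms preserve the total variation of a function, so an average of them cannot increase it. With standard normal $\epsilon_t$, however, the conditional expectation of $\cos2\pi X_1$ given $X_0=x$ is $e^{-2\pi^2\sigma^2}\cos4\pi x$. For small $\sigma$ there is thus no invertible model (cf. Quas 1991).

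On the two-dimensional torus with small bounded noise, every map in a model is homotopic to $x\mapsto2x$. It has degree 4, and is not invertible.

### 2.3 Examples

**Example 1.** On the two-dimensional torus, let

$$X_t=2X_{t-1}+\sigma\epsilon_t\pmod 1, \tag{2.3}$$

where the $\epsilon_t$ are independent standard normal vectors. The skeleton is four-to-one and expands every direction. Nevertheless, for every $\sigma>0$, the same chain is generated by area-preserving diffeomorphisms isotopic to the identity.

**Example 2.** The cosine model of Fan *et al.* (1996), reduced modulo 20, is

$$X_t=20\cos(\pi X_{t-1}/10)+\epsilon_t\pmod{20}, \tag{2.4}$$

with independent standard normal $\epsilon_t$. A pair of independent copies satisfies (C1) and (C2). Although its skeleton folds the torus and has an attracting fixed point, the pair has a conservative model.

## 3 Initial-value sensitivity for a given conditional density

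### 3.1 Sensitivity measures

Let $X_0$ have law $\pi$. The Lyapunov exponents $\lambda_1\ge\cdots\ge\lambda_d\ge-\infty$ of a model are the constants defined by the almost sure limits

$$\lambda_1+\cdots+\lambda_k=\lim_{m\to\infty}m^{-1}\log\|\wedge^kD\Phi_m(X_0)\|\qquad(1\le k\le d), \tag{3.1}$$

where $\wedge^k$ is the $k$th exterior power (Kifer 1986). They do not depend on the metric. The model is usually called chaotic if $\lambda_1>0$.

Let $g_m(y|x)$ be the conditional density of $X_m$ given $X_0=x$, and let $\dot g_m$ be its gradient in $x$. The Fisher information about the initial value, denoted by $I_{2,m}$ in Fan *et al.* (1996), is

$$I_m(x)=\int\frac{\dot g_m(y|x)\,\dot g_m^T(y|x)}{g_m(y|x)}\,\pi(dy). \tag{3.2}$$

Unlike (3.1), it is by construction the same for all models of $g$.

### 3.2 The range of the Lyapunov exponents

**Theorem 2.** *Assume (C1) and (C2), and let $\lambda_1>\cdots>\lambda_d$ be any real numbers.*

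*(a) There is a model for $g$ whose Lyapunov exponents are exactly $\lambda_1,\ldots,\lambda_d$.*

*(b) There is an invertible model with these exponents if and only if $\sum\lambda_i\le0$.*

*(c) There is a conservative model with these exponents if and only if $\sum\lambda_i=0$.*

The necessity in (b) and (c) is known (Kifer 1986; Baxendale 1989). The theorem says that, for distinct exponents, there is no other constraint, whatever $g$ may be.

**Corollary.** *Assume (C1), and consider a test based on $X_0,\ldots,X_n$. Suppose that it rejects with probability at most $\alpha$ under every invertible model which satisfies (C2) and has $\lambda_1<0$. Then it rejects with probability at most $\alpha$ under every model satisfying (C2).*

Indeed, each such model has the same $g$ as a model in the null hypothesis. The conclusion is unchanged if the experimenter may run independent replicates from initial values of his or her choice.

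The restriction to distinct exponents cannot be removed from (b) and (c).

**Proposition 1.** *Let $M$ be a compact connected orientable surface without boundary, of genus at least 2, and assume (C2). The pairs of exponents of the invertible models for $g$ form exactly the set $\{\lambda_1>\lambda_2,\ \lambda_1+\lambda_2\le0\}$.*

Our constructions also give a weaker statement on $R^d$, in which the noise may be bounded.

**Proposition 2.** *Let $X_t=f(X_{t-1})+\epsilon_t$ be a stationary ergodic chain in $R^d$, $d\ge2$, where $\epsilon_t$ is independent of the past and has a continuous density. Suppose that $f$ is $C^1$, and that $\log^+\|Df(X_0)\|$ and $\log^+\|Df(X_0)^{-1}\|$ are integrable. For any $A>0$ there are independent, identically distributed diffeomorphisms $\Psi_t$ of $R^d$, with bounded derivatives, such that $\Psi_t(y)-y$ has the law of $\epsilon_t$ for every $y$, and the system $X_t=\Psi_t\{f(X_{t-1})\}$ has $\lambda_1>A$. There are others for which $\lambda_1<-A$.*

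**Remark.** These results do not contradict the consistency of estimators which assume additive noise. They show that this assumption is what identifies the exponent, and that the series cannot confirm it. In Proposition 2 the residuals $X_t-f(X_{t-1})$ remain independent, with an unchanged law.

Other structural assumptions can play the same role. If $X_t$ and $e_t$ are scalar and $F$ is strictly increasing in $e$, then $\partial F/\partial x=-\dot G/g$, where $G$ is the conditional distribution function and $g$ its Lebesgue density. The exponent is then determined by $g$.

### 3.3 Moments of the separation

The conditional density does constrain the mean separation. One constraint arises from the following condition.

(C3) There are disjoint non-empty closed sets $U,V\subset M$, integers $l,n\ge1$ and a number $q>1/2$ with the following property. Every path from $U$ to $V$ passes in order through points $x_0,\ldots,x_n$ at which, alternately, $\mathrm{pr}(X_l\in U\,|\,X_0=x_i)\ge q$ and $\mathrm{pr}(X_l\in V\,|\,X_0=x_i)\ge q$. The alternation may start with either set.

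**Theorem 3.** *Assume (C1) and (C2).*

*(a) For any $0<p<1$ and $\theta>0$, there is an invertible model for $g$ with $\sup_xE\|D\Phi_m(x)\|^p\le\theta^m$ for all $m$.*

*(b) In every model for $g$, for all $m$, $x$ and tangent vectors $v$ at $x$,*

$$v^TI_{m+1}(x)v\le\frac{\sup|\dot g|^2}{\inf g}\,\{E|D\Phi_m(x)v|\}^2 .$$

*(c) If (C3) holds, then in every model for $g$ we have $\sup_xE\|D\Phi_{lm}(x)\|\ge\{n(2q-1)\}^m$ for all $m$.*

*Parts (b) and (c) also hold when $d=1$.*

**Remark.** This suggests using the least rate of mean separation that is compatible with the density,

$$\chi(g)=\inf_\mu\ \lim_{m\to\infty}m^{-1}\log\sup_xE\|D\Phi_m(x)\|, \tag{3.3}$$

where the infimum is over all models for $g$. The limit exists by submultiplicativity, and $\chi(g)$ does not depend on coordinates. By (a), its analogue for any moment of order $0<p<1$ is $-\infty$ under (C1) and (C2). By (b),

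$$\chi(g)\ge\limsup_{m\to\infty}\,(2m)^{-1}\log\sup_x\|I_m(x)\|.$$

By (c), $\chi(g)>0$ when $n(2q-1)>1$. Condition (C3) survives small uniform changes in $g$, with a slightly smaller $q$. It can therefore be checked with a uniformly consistent estimator of the conditional density.

### 3.4 Examples (continued)

**Example 1.** The additive model (2.3) has both exponents equal to $\log2$. By Theorem 2, for every $\sigma>0$ the same chain has invertible models with exponents $(-1,-2)$ and $(100,-100)$.

Now take $U=\{|x_1|\le1/8\}$ and $V=\{|x_1-1/2|\le1/8\}$, and fix $l\ge2$. A path from $U$ to $V$ passes through $2^{l-1}+1$ consecutive values of $x_1$ at which $2^{l+1}x_1$ is an integer. Hence (C3) holds with $n=2^{l-1}$, and with $q\to1$ as $\sigma\to0$. Since $l$ is arbitrary, and the additive model gives $\chi(g)\le\log2$, we obtain $\chi(g)\to\log2$ as $\sigma\to0$. Here (3.3) recovers the exponent of the skeleton.

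**Example 2.** For (2.4), take $U=[-3,3]$, $V=[7,13]$ and $l=1$. Along any path from $U$ to $V$, the function $20\cos(\pi x/10)$ takes the values $10$, $0$ and $-10$ in turn. Thus (C3) holds with $n=2$ and $q=0.997$, and in every model

$$\sup_xE\|D\Phi_m(x)\|\ge1.98^m .$$

Fan *et al.* (1996) found by simulation that this system is sensitive to its initial value, although its skeleton has a limit point. The bound confirms this in a form that does not depend on how the noise enters.

## Appendix — Proofs

### A.1 Preliminaries

We write $g(x,y)$ for $g(y|x)$. A random map $\phi$ has *kernel* $K$ if $\phi(x)$ has density $K(x,\cdot)$ for every $x$. A function on $M\times M$ is *bistochastic* if it integrates to 1 in each variable. Let $\mathcal D$ be the group of $\pi$-preserving diffeomorphisms that are isotopic to the identity.

A chart is *flat* if $\pi$ is Lebesgue measure in it. Such charts exist near every point, as one sees by integrating the density along one coordinate. If $M$ is orientable we use only positively oriented charts. We need four standard facts.

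(F1) For any probability $\pi'$ with a smooth positive density, there is a diffeomorphism $T$, isotopic to the identity, which carries $\pi'$ to $\pi$ (Moser 1965). It can be chosen to equal the identity when $\pi'=\pi$, and to tend to the identity in $C^\infty$ as $\pi'\to\pi$ in $C^\infty$. If $\pi'-\pi$ has compact support in a connected open set, $T$ can instead be chosen to be the identity outside that set.

(F2) Let $Q\subset R^d$ be a closed cube or ball. Let $\iota_1,\ldots,\iota_N$ and $\iota_1',\ldots,\iota_N'$ be flat parametrizations defined near $Q$, the images of $Q$ within each family being disjoint. Then some $\phi\in\mathcal D$ satisfies $\phi\circ\iota_i=\iota_i'$ on $Q$ for all $i$. Indeed, since $d\ge2$, the complement of finitely many disjoint discs is connected. The disc theorem (Hirsch 1976, §8.3) gives a diffeomorphism, isotopic to the identity, satisfying these equations near $Q$. We correct its volume on the complement of the discs by (F1).

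(F3) A divergence-free affine vector field on a closed ball in a flat chart extends to a divergence-free field on $M$, supported in a slightly larger ball. To see this, write the corresponding closed $(d-1)$-form as $d\omega$ and cut off $\omega$.

(F4) Let $\phi_\xi(x)$ be smooth in $(\xi,x)$, and let $\xi$ have a smooth, compactly supported density on a Euclidean space. If $\xi\mapsto\phi_\xi(x)$ is a submersion on that support for every $x$, then $\phi_\xi$ has a smooth kernel. The same holds for signed densities. This is integration along the fibres of $(x,\xi)\mapsto(x,\phi_\xi(x))$.

Let $\mathrm{Gr}_k$ be the compact connected manifold of pairs $(x,L)$, where $L$ is a $k$-dimensional subspace of $T_xM$. By (F3) and compactness, there are finitely many divergence-free fields whose lifts span every tangent space of every $\mathrm{Gr}_k$. Let $S$ be the composition of their flows for times $\xi_1,\xi_2,\ldots$, where $\xi$ has a smooth density which is positive at 0 and supported in $\{|\xi|\le h\}$.

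For small $h$, the random map $S\in\mathcal D$ has a smooth kernel $s$ by (F4), and $S$ tends to the identity in $C^\infty$ as $h\to0$. Its action on $\mathrm{Gr}_k$ also has a smooth kernel, which is positive near the diagonal. Some iterate of that kernel is therefore bounded away from zero.

### A.2 Proof of Theorem 1

**Lemma 1.** *There are a smooth bistochastic kernel $K_0$, an integer $r$ and constants $\epsilon_0,C_0>0$ with the following property. Every smooth bistochastic $K$ with $\|K-K_0\|_{C^r}\le\epsilon_0$ is the kernel of a law carried by a compact subset of $\mathcal D$, on which $\|D\phi\|\le C_0$ and $\|(D\phi)^{-1}\|\le C_0$.*

*Proof.* We expand the error in products of derivatives of radial functions. We then produce each product by correlating the signs of two small twists.

*Step 1: the expansion.* Choose $\varrho>0$ and $n_0$ flat charts, indexed by $\alpha$ and defined on $\{|x|<8\varrho\}$, such that the balls $\{|x|<\varrho/4\}$ cover $M$. We include rotated copies of the original charts, so that each original coordinate direction is the second direction of some copy. Let $B_\alpha$ be the ball $\{|x|\le\varrho\}$ in chart $\alpha$.

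A smooth function $f$ of mean zero equals $\mathrm{div}(\nabla\Delta^{-1}f)$, where $\Delta$ is the Laplacian. Splitting this vector field by a partition of unity, and then into components, writes $f$ as $\sum_\alpha\partial_2f^\alpha$. Here $f^\alpha$ is supported in $\{|x|\le\varrho/4\}$ in chart $\alpha$. Apply this in both variables to a smooth $u(x,y)$ which integrates to zero in each. We obtain

$$u=\sum_{\alpha,\beta}\partial_{x_2}\partial_{y_2}f^{\alpha\beta}.$$

By elliptic regularity, $u\mapsto f^{\alpha\beta}$ is a continuous linear map of $C^\infty$.

Let $\rho(z)=\tilde\rho(|z|^2)$ be a probability density supported in the unit ball, with $\tilde\rho$ smooth. For $j\ge1$ put $\delta_j=2^{-j}\varrho/4$ and $\rho_j(z)=\delta_j^{-d}\rho(z/\delta_j)$. Let $R_j$ be convolution with $\rho_j(x)\rho_j(y)$. Define

$$f_1^{\alpha\beta}=f^{\alpha\beta},\qquad f_{j+1}^{\alpha\beta}=(1-R_j)f_j^{\alpha\beta}.$$

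These functions are supported in $\{|x|,|y|\le\varrho/2\}$. For any $f$, the norm $\|(1-R_i)f\|_{C^l}$ is at most $2\|f\|_{C^l}$, and also at most $C_l\delta_i\|f\|_{C^{l+1}}$. Using the second bound for the last $N+1$ factors and the first for the others gives

$$\|f_j^{\alpha\beta}\|_{C^l}\le C_{l,N}2^{-Nj}\|f^{\alpha\beta}\|_{C^{l+N+1}}. \tag{A.1}$$

Hence $f^{\alpha\beta}=\sum_jR_jf_j^{\alpha\beta}$ in $C^\infty$, and

$$u(x,y)=\sum_{\alpha,\beta,j}\iint f_j^{\alpha\beta}(c,c')\,\partial_2\rho_j(x-c)\,\partial_2\rho_j(y-c')\,dc\,dc'. \tag{A.2}$$

*Step 2: twists.* Fix amplitudes $a=(a_j)$ in $(0,1]$, and put $b_0=1/(2\max|\tilde\rho'|)$. For a centre $c$ with $|c|\le3\varrho/4$ and a sign $\varsigma$, let $\psi^\varsigma_{j,c}$ rotate the first two coordinates of $z=x-c$ through the angle

$$\varsigma\arcsin\{a_jb_0\tilde\rho'(|z|^2/\delta_j^2)\}.$$

In chart $\alpha$ this defines an element of $\mathcal D$ supported in $B_\alpha$. Its inverse is $\psi^{-\varsigma}_{j,c}$, and

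$$\|\psi^\varsigma_{j,c}-\mathrm{id}\|_{C^l}\le C_la_j\delta_j^{1-l}. \tag{A.3}$$

Its first coordinate satisfies the exact identity

$$\tfrac12\sum_{\varsigma=\pm1}\varsigma\,\{\psi^\varsigma_{j,c}(x)\}_1=-a_jb_0z_2\,\tilde\rho'(|z|^2/\delta_j^2)=-\tfrac12a_jb_0\delta_j^{d+2}\,\partial_2\rho_j(x-c). \tag{A.4}$$

*Step 3: a random translation between charts.* Fix $\alpha$ and $\beta$. We use three ingredients.

By (F3), there is a smooth family $\tau_b\in\mathcal D$ with $\tau_b(x)=x+b$ in chart $\alpha$ for $|x|,|b|\le3\varrho$. Let $b$ have a smooth density $\varphi$, supported in $\{|b|\le3\varrho\}$ and positive on $\{|b|\le2\varrho\}$.

Again by (F3), choose finitely many divergence-free fields which vanish on $B_\alpha$ and span the tangent space at every point outside $\{|x|<2\varrho\}$. Let $\Xi$ be the composition of their flows for small random times, which have a smooth compactly supported density and are independent of $b$.

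By (F2), choose $\psi_{\alpha\beta}\in\mathcal D$ which, read from chart $\alpha$ to chart $\beta$, is the identity on $\{|x|\le7\varrho\}$.

Put $\Theta=\psi_{\alpha\beta}\circ\tau_b\circ\Xi$. The point $\Theta(x)$ depends submersively on $b$ when $|x|\le2\varrho$, and on the flow times for all other $x$. So $\Theta$ has a smooth kernel $G$, by (F4). For $x\in B_\alpha$ we have $\Theta(x)=x+b$ in chart $\beta$.

Choose a bounded smooth function $w$ with $w(b)\varphi(b)=-b_1^2/2$ for $|b|\le2\varrho$. Weighting the law of $b$ by $w$ gives a smooth signed kernel $G_w$, and

$$G_w(x,y)=-\tfrac12(y_1-x_1)^2\qquad(x\in B_\alpha,\ y\in B_\beta). \tag{A.5}$$

*Step 4: the base law.* Choose $(\alpha,\beta)$ uniformly, the level $j$ with probability $2^{-j}$, and fair signs $\varsigma,\varsigma'$. Choose $c$ and $c'$ from a smooth density $\zeta$ which is supported in $\{|c|\le3\varrho/4\}$ and positive on $\{|c|\le\varrho/2\}$. Make these choices independently, and draw $\Theta$ independently given $(\alpha,\beta)$. Set

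$$\phi=(\psi^{\varsigma'}_{j,c'})^{-1}\circ\Theta\circ\psi^\varsigma_{j,c},$$

where the twist on the right acts in chart $\alpha$ and that on the left in chart $\beta$. The kernel of $\phi$ is the bistochastic function

$$K_a(x,y)=E\,G\{\psi^\varsigma_{j,c}(x),\psi^{\varsigma'}_{j,c'}(y)\}.$$

With $v(z)=\psi^\varsigma_{j,0}(z)-z$, we have for any function $f$

$$\int f\{\psi^\varsigma_{j,c}(x)\}\zeta(c)\,dc=f(x)+\int_{|z|\le\delta_j}[f\{x+v(z)\}-f(x)]\,\zeta(x-z)\,dz .$$

Derivatives in $x$ fall only on $f$ and $\zeta$. Averaging over the centre is therefore bounded on each $C^l$, uniformly in $j$ and $a_j$. It follows that the kernels $K_a$, as $a$ varies, form a bounded set in $C^\infty$. Let $K_0$ be the kernel for which all $a_j=1$. If $a_j=1$ for $j\le j_0$, then

$$\|K_a-K_0\|_{C^l}\le C_l2^{-j_0}. \tag{A.6}$$

*Step 5: reweighting.* Multiply the joint law in Step 4 by

$$1+\varsigma\varsigma'w(b)\,\vartheta_j^{\alpha\beta}(c,c').$$

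If $|w\vartheta|\le1$, the result is again a probability law. Given $(\alpha,\beta,j,c,c')$, the kernel changes by $\vartheta$ times

$$\tfrac14\sum_{\varsigma,\varsigma'}\varsigma\varsigma'\,G_w\{\psi^\varsigma_{j,c}(x),\psi^{\varsigma'}_{j,c'}(y)\}.$$

This sum vanishes unless $x\in B_\alpha$ and $y\in B_\beta$. In that case (A.5) applies, and the two squared terms cancel on summing over the signs. By (A.4), the sum equals

$$\tfrac14a_j^2b_0^2\delta_j^{2d+4}\,\partial_2\rho_j(x-c)\,\partial_2\rho_j(y-c').$$

By (A.2), the new kernel is exactly $K_a+u$ if we take

$$\vartheta_j^{\alpha\beta}(c,c')=\frac{4n_0^2\,2^j\,f_j^{\alpha\beta}(c,c')}{a_j^2b_0^2\delta_j^{2d+4}\,\zeta(c)\zeta(c')} .$$

Thus $|w\vartheta_j^{\alpha\beta}|\le t_j(u)/a_j^2$, where $t_j(u)=C2^{(2d+5)j}\max_{\alpha,\beta}\|f_j^{\alpha\beta}\|_\infty$. By (A.1), there are $r$ and $\epsilon_0$ such that $\|u\|_{C^r}\le2\epsilon_0$ implies $t_j(u)\le1$ for all $j$.

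*Step 6: the amplitudes.* Let $K$ be as in the lemma, and put $t_j^*=\sup_at_j(K-K_a)$. The functions $K-K_a$ are bounded in $C^\infty$. So, by (A.1), $t_j^*$ decreases faster than every power of $2^{-j}$.

Choose $j_0$ such that $t_j^*\le1$ for $j>j_0$, and such that the bound (A.6) with $l=r$ is at most $\epsilon_0$. Put

$$a_j=1\quad(j\le j_0),\qquad a_j=\max\{(t_j^*)^{1/2},2^{-j^2}\}\quad(j>j_0).$$

Then $u=K-K_a$ has $\|u\|_{C^r}\le2\epsilon_0$, and $t_j(u)\le a_j^2$ for every $j$. Step 5 therefore gives a law with kernel $K$.

By (A.3), the twists tend to the identity in $C^\infty$ as $j\to\infty$, so this law is carried by a compact subset of $\mathcal D$. The bound $C_0$ follows from (A.3) with $l=1$, and does not depend on $a$. ∎

For a random map $\phi$, let $\gamma_\phi$ be the law of $(X,\phi(X))$, where $X$ has law $\pi$ and is independent of $\phi$.

**Lemma 2.** *Every probability $\gamma$ on $M\times M$ with both marginals equal to $\pi$ is a weak limit of laws $\gamma_\phi$, where $\phi$ takes finitely many values in $\mathcal D$.*

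*Proof.* Up to a null set, $M$ is a finite disjoint union of open sets lying in flat charts. Take grids of a common small mesh in these charts, and shrink the cells slightly. This gives disjoint closed cubes $Q_1,\ldots,Q_N$ of equal side, each of diameter less than $\epsilon$, with total measure greater than $1-\epsilon$.

The matrix $\gamma(Q_i\times Q_l)/\pi(Q_1)$ has row and column sums at most 1. It is therefore dominated entrywise by a doubly stochastic matrix, which is an average of permutation matrices. Realize each permutation of the cubes by (F2), and let $\phi$ be the corresponding random map. Then $\gamma_\phi(Q_i\times Q_l)\ge\gamma(Q_i\times Q_l)$ for all $i$ and $l$. These small sets carry $\gamma$-mass at least $1-2\epsilon$. Now let $\epsilon\to0$. ∎

*Proof of Theorem 1.* Take any $\eta>0$ so small that $g'=(g-\eta K_0)/(1-\eta)$ is positive. Suppose that a random map $\phi^\circ$ has a compactly supported law and a smooth bistochastic kernel $K^\circ$, with

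$$\|K^\circ-g'\|_{C^r}<\eta\epsilon_0 . \tag{A.7}$$

Then Lemma 1 applies to

$$K=\{g-(1-\eta)K^\circ\}/\eta=K_0+(1-\eta)(g'-K^\circ)/\eta .$$

Use $\phi^\circ$ with probability $1-\eta$, and the law from Lemma 1 with probability $\eta$. The result is a model for $g$, which we call the *completion* of $\phi^\circ$.

It remains to find a suitable $\phi^\circ$ with values in $\mathcal D$. Let $S'$ be an independent copy of $S$, and define

$$\mathcal S\gamma(x,y)=\iint s(x,x')\,s(y',y)\,\gamma(dx',dy').$$

If $\phi$ is independent of $(S,S')$, then $S'\circ\phi\circ S$ has kernel $\mathcal S\gamma_\phi$. If $\gamma$ has density $g'$, then $\mathcal S\gamma(x,y)=E\,g'\{S(x),S'^{-1}(y)\}$, which tends to $g'$ in $C^r$ as $h\to0$. Fix any $h$ small enough that this error is less than $\eta\epsilon_0$.

Since $s$ is smooth, $\mathcal S$ is continuous from the weak topology to $C^\infty$. Lemma 2 therefore gives a finitely valued $\phi\in\mathcal D$ for which $\phi^\circ=S'\circ\phi\circ S$ satisfies (A.7). Its completion is the required model. ∎

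### A.3 Prescribing the derivative

Throughout this subsection $0<p<1$ is fixed.

**Lemma 3.** *Let $C$ be a $d\times d$ matrix with $\det C>0$, let $Q$ be a cube, and let $\epsilon>0$. There is a smooth map $\psi:Q\to Q$, equal to the identity near the boundary, with*

$$\int_Q\{\|D\psi-C\|^p+\|(D\psi)^{-1}-C^{-1}\|^p\}\,dx<\epsilon .$$

*It is a diffeomorphism if $\det C\le1$, and it preserves volume if $\det C=1$.*

*Proof.* For small $\tau>0$, take a smooth function $W$ of period 1 such that $-2/\tau\le W''\le1$, and $W''=1$ outside an interval of length $\tau$ in each period. Take a smooth cut-off function $0\le\zeta\le1$, compactly supported inside $Q$ and equal to 1 outside a set of measure $\tau$.

For a coordinate $l$ and small $\delta$, put $\omega_l(z)=\zeta(z)W''(z_l/\delta)$. The set $\{\omega_l\ne1\}$ has measure $O(\tau)$, and

$$\int_Q|\omega_l-1|^p\,dz=O(\tau^{1-p}). \tag{A.8}$$

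Below, $\delta\to0$ with $\tau$ fixed, and $\mathsf e_i$ is the $i$th unit vector.

*Shears.* Let $C=1+b\,\mathsf e_i\mathsf e_l^T$ with $i\ne l$. Put $H(z)=b\delta^2\zeta(z)W(z_l/\delta)$ and

$$G_1(z)=z-\partial_lH(z)\,\mathsf e_i,\qquad G_2(z)=z-\partial_iH(z)\,\mathsf e_l .$$

Both maps have Jacobian $1-\partial_i\partial_lH=1+O(\delta)$. Each changes one coordinate monotonically, so both are diffeomorphisms of $Q$, and $\psi=G_2\circ G_1^{-1}$ preserves volume. At the point $G_1(z)$,

$$(D\psi)^{\pm1}=1\pm b\,\omega_l(z)\,\mathsf e_i\mathsf e_l^T+O(\delta).$$

The assertion follows from (A.8).

*Scaling one coordinate.* Let $C=\mathrm{diag}(1+t_0,1,\ldots,1)$ with $t_0>-1$. Put

$$\psi_t(x)=x+t\delta\zeta(x)W'(x_1/\delta)\,\mathsf e_1 .$$

For small $\delta$ this maps $Q$ into itself, and $D\psi_t=1+t\omega_1\mathsf e_1\mathsf e_1^T+O(\delta)$. Its Jacobian has the form $1+t\,\omega(x)$, with $\omega=\omega_1+O(\delta)$. Moreover $\|(D\psi_t)^{-1}\|$ is at most a constant times $1+|1+t\omega|^{-1}$.

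If $t_0\le0$, take $t=t_0$. The Jacobian is then at least $1+t_0-O(\delta)>0$. So $\psi_t$ is a diffeomorphism, and (A.8) gives the assertion.

If $t_0>0$, let $t$ range over $[t_0,t_0+\epsilon']$. The average of $|1+t\omega|^{-p}$ over this interval is bounded uniformly in the real number $\omega$, because $p<1$. By Fubini's theorem there is a $t$ for which the integral of $\|(D\psi_t)^{-1}\|^p$ over $\{\omega_1\ne1\}$ is $O(\tau)$, with a constant depending on $\epsilon'$. Off that set, $D\psi_t$ is within $\epsilon'+O(\delta)$ of $C$. Choose $\epsilon'$, $\tau$ and $\delta$ small, in that order.

*Products.* Every $C$ is $\mathrm{diag}(\det C,1,\ldots,1)$ times a product of shears. It is thus enough to treat $C=C_2C_1$, where the lemma holds for both factors and $\det C_1=1$. For $\psi=\psi_2\circ\psi_1$,

$$D\psi-C=(D\psi_2\circ\psi_1-C_2)\,D\psi_1+C_2(D\psi_1-C_1),$$

and there is a similar identity for the inverses. Choose the volume-preserving $\psi_1$ first. Then choose $\psi_2$ with an error that is small relative to $\sup\|(D\psi_1)^{\pm1}\|$. Subadditivity of $t\mapsto t^p$ completes the proof. ∎

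Fix a measurable field of orthonormal frames on $M$ which is continuous on an open set of full measure. Through these frames, a matrix $B$ acts on every tangent space.

**Lemma 4.** *Let $\phi\in\mathcal D$, $\det B>0$ and $\tau>0$. There is a smooth map $\tilde\phi$, uniformly within $\tau$ of $\phi$, such that $\int(\kappa^p-1)\,d\pi<\tau$. Here $\kappa(x)\in[1,\infty]$ is the least number with*

$$\kappa(x)^{-1}|Bv|\le|D\tilde\phi(x)v|\le\kappa(x)|Bv|\qquad(v\in T_xM).$$

*The map $\tilde\phi$ is a diffeomorphism if $\det B\le1$, and it preserves $\pi$ if $\det B=1$.*

*Proof.* Take finitely many disjoint cubes $Q_i$ in flat charts, with centres $x_i$ and total measure greater than $1-\epsilon$. Choose them so small that each $\phi(Q_i)$ has diameter less than $\tau$. We also require that, in chart coordinates on $Q_i$, the norms $v\mapsto|D\phi(x)v|$ and $v\mapsto|Bv|$ stay within a factor $1+\epsilon$ of their values at $x_i$.

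Let $C_i$ be the matrix, in the chart, of $\{D\phi(x_i)^TD\phi(x_i)\}^{-1/2}B$. Then $\det C_i=\det B$, and $|D\phi(x_i)C_iv|=|Bv|$ at $x_i$. On $Q_i$, let $\psi$ be given by Lemma 3 for $C_i$. Elsewhere let $\psi$ be the identity. Put $\tilde\phi=\phi\circ\psi$.

Outside the cubes, $\kappa$ is bounded in terms of $\phi$ and $B$ alone. On $Q_i$,

$$\kappa\le(1+\epsilon)^2\{1+A_i\|D\psi-C_i\|+A_i\|(D\psi)^{-1}-C_i^{-1}\|\},$$

where $A_i$ does not depend on $\psi$. Take $\epsilon$ small, and then take the errors in Lemma 3 small. ∎

Let $J(A,L)$ be the factor by which a linear map $A$ multiplies volume in the $k$-dimensional subspace $L$. Let $\ell_k(B)$ be the mean of $\log J(B,L)$ when $L$ is uniformly distributed.

**Lemma 5.** *Let $\det B>0$ and $\epsilon>0$. There is a model for $g$ such that, for all $k$ and all $(x,L)\in\mathrm{Gr}_k$,*

$$|E\log J\{D\phi(x),L\}-\ell_k(B)|\le\epsilon,\qquad E\|D\phi(x)\|^p\le\|B\|^p+\epsilon, \tag{A.9}$$

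*and the second moment of $\log J\{D\phi(x),L\}$ is bounded uniformly in $(x,L)$. The model is invertible if $\det B\le1$, and conservative if $\det B=1$.*

*Proof.* It suffices to obtain errors that are $O(\epsilon)$. By approximating Haar measure and using equicontinuity, we can choose rotations $O_1,\ldots,O_N$ such that

$$\Big|N^{-1}\sum_i\log J(BO_i,L)-\ell_k(B)\Big|\le\epsilon\qquad\text{for all }k\text{ and }L. \tag{A.10}$$

Take $\eta$, $h$ and the finitely valued $\phi$ as in the proof of Theorem 1. We may suppose that $\eta\le\epsilon$, and that $DS$ changes lengths by factors in $[e^{-\epsilon},e^\epsilon]$. Draw $i$ uniformly and independently. Let $\tilde\phi$ be given by Lemma 4 for $\phi$ and $BO_i$, with tolerance $\tau$.

As $\tau\to0$, the kernel $\mathcal S\gamma_{\tilde\phi}$ tends to $\mathcal S\gamma_\phi$ in $C^\infty$. The image $\pi'$ of $\pi$ under this kernel therefore tends to $\pi$ in $C^\infty$. Let $T$ be given by (F1), and put

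$$\phi^\circ=T\circ S'\circ\tilde\phi\circ S .$$

Its kernel is smooth and bistochastic. For small $\tau$ it satisfies (A.7), and $DT$ also changes lengths by factors in $[e^{-\epsilon},e^\epsilon]$. The completion of $\phi^\circ$ is a model for $g$ of the required type.

The point $S(x)$ is independent of $(\phi,i)$, and its density is at most $\sup s$, which does not depend on $\tau$. For small $\tau$, then, $E[\kappa\{S(x)\}^p]\le1+\epsilon$ for every $x$. Let $L'$ be the subspace $DS(x)L$, read in the frame at $S(x)$. We have

$$|\log J\{D\phi^\circ(x),L\}-\log J(BO_i,L')|\le d\,[3\epsilon+\log\kappa\{S(x)\}],$$

$$\|D\phi^\circ(x)\|\le e^{3\epsilon}\|B\|\,\kappa\{S(x)\}.$$

Now $i$ is independent of $L'$, and $\log\kappa\le(\kappa^p-1)/p$. So (A.10) gives (A.9) for $\phi^\circ$, with errors $O(\epsilon)$. The second moments are bounded because $(\log\kappa)^2$ is at most a constant times $\kappa^p$. Finally, the completion alters the two expectations in (A.9) by $O(\eta)$, since $C_0$ does not depend on $\eta$. ∎

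### A.4 Proofs for Section 3

*Proof of Theorem 2.* For an invertible model, Jensen's inequality gives

$$\sum\lambda_i=E\int\log|\det D\phi|\,d\pi\le E\log\int|\det D\phi|\,d\pi=0,$$

with equality for a conservative model. This proves the necessity in (b) and (c). The construction has three steps.

*Approximate exponents.* Let $a=(a_1,\ldots,a_d)$ be a decreasing vector, and put $B_N=\mathrm{diag}(e^{Na_1},\ldots,e^{Na_d})$. The quantity $e^{-N(a_1+\cdots+a_k)}J(B_N,L)$ lies between 1 and the modulus of the first normalized Plücker coordinate of $L$, whose logarithm is integrable. Hence

$$\ell_k(B_N)=N(a_1+\cdots+a_k)+O(1).$$

Mix the model of Lemma 5 for $B_N$, with weight $1/N$, and the model for the identity matrix, with weight $1-1/N$. Given $\epsilon>0$, for large $N$ this yields a model for $g$ with

$$|E\log J\{D\phi(x),L\}-(a_1+\cdots+a_k)|\le\epsilon\qquad\text{for all }k,x,L. \tag{A.11}$$

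It is invertible if $\sum a_i\le0$, and conservative if $\sum a_i=0$.

*A continuous family.* Let $\mathcal A$ be the hyperplane $\{\sum a_i=0\}$ if $\sum\lambda_i=0$, and let $\mathcal A=R^d$ otherwise. Choose a simplex in $\mathcal A$ which contains a closed ball $\mathcal B$ of $\mathcal A$, of positive radius, centred at $\lambda=(\lambda_1,\ldots,\lambda_d)$. Take the simplex so small that its vertices $a^j$ have decreasing coordinates, and sums of the same sign as $\sum\lambda_i$. Let $\mu^j$ be a model satisfying (A.11) for $a^j$.

For small $\eta'>0$, Theorem 1 applies to $(g-\eta's)/(1-\eta')$. Thus $g$ has a conservative model $\mu^*$ which dominates $\eta'$ times the law of $S$. For a point $a=\sum t_ja^j$ of the simplex, put

$$\mu_a=(1-\eta)\sum_jt_j\mu^j+\eta\mu^* .$$

This is a model for $g$. For small $\eta>0$ it satisfies (A.11) with $2\epsilon$ in place of $\epsilon$.

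Under $\mu_a$, the pair $(X_m,D\Phi_m(X_0)L)$ is a Markov chain on $\mathrm{Gr}_k$. By the last paragraph of §A.1, an iterate of its transition kernel satisfies Doeblin's condition, uniformly in $a$. The kernel is also Lipschitz in $a$ in total variation. The chain therefore has a unique stationary law $\nu_{a,k}$, and this law is continuous in $a$ in total variation.

The variable $\log J\{D\Phi_m(x),L\}$ is a sum of one-step terms with uniformly bounded conditional second moments. By the strong laws for martingales and for Doeblin chains, from every starting point,

$$m^{-1}\log J\{D\Phi_m(x),L\}\to\iint\log J\{D\phi(x'),L'\}\,\mu_a(d\phi)\,\nu_{a,k}(dx',dL')$$

almost surely (cf. Furstenberg and Kifer 1983). Up to a constant factor, $\|\wedge^kA\|$ is the maximum of $J(A,L)$ over the coordinate subspaces. So this limit is the sum (3.1).

Consequently the vector $\Lambda(a)$ of exponents of $\mu_a$ is continuous in $a$ and lies in $\mathcal A$. By (A.11), each of its coordinates is within $4\epsilon$ of the corresponding coordinate of $a$.

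*Exact exponents.* For small $\epsilon$, the continuous map $a\mapsto\lambda+a-\Lambda(a)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $\Lambda(a)=\lambda$. The model $\mu_a$ is invertible if $\sum\lambda_i\le0$, and conservative if $\sum\lambda_i=0$. ∎

*Proof of Proposition 1.* By Theorem 2 and its proof, we need only exclude $\lambda_1=\lambda_2$. We use the invariance principle of Ledrappier (1986); see also Baxendale (1989). It states that, if the exponents coincide, there are probability measures $\nu_x$ on the projective lines of the spaces $T_xM$, measurable in $x$, such that

$$D\phi(x)_*\nu_x=\nu_{\phi(x)}\qquad\text{for }(\mu\times\pi)\text{-almost all }(\phi,x). \tag{A.12}$$

Thus $\nu_x=E\{D\phi(x)^{-1}_*\nu_{\phi(x)}\}$ almost everywhere. The right side is continuous in $x$. To see this, approximate $y\mapsto\nu_y$ by a continuous family, in mean Wasserstein distance. Since $g$ and $(D\phi)^{\pm1}$ are bounded, the right side changes by a uniformly small amount. We may therefore take $\nu$ to be continuous. Then (A.12) holds for all $x$ and all $\phi$ in the support of $\mu$.

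Fix $x_0$. By compactness and (C2), every point of $M$ is $\phi(x_0)$ for some $\phi$ in the support. Any object attached to $\nu_x$ equivariantly under linear isomorphisms is carried from $x_0$ to $\phi(x_0)$ by $D\phi(x_0)$. By passing to convergent subsequences in the support, we see that such an object varies continuously with $x$.

If $\nu_{x_0}$ has atoms, the heaviest atoms define a continuous line field on a finite cover of $M$. This is impossible, because the Euler characteristic is not zero.

If $\nu_{x_0}$ has no atoms, its conformal barycentre (Douady and Earle 1986) defines a continuous conformal structure on $M$, preserved by every map in the support. By the measurable Riemann mapping theorem, these maps are conformal or anticonformal automorphisms of a Riemann surface of genus at least 2. There are only finitely many of these, so $\phi(x_0)$ cannot have a density. ∎

*Proof of Proposition 2.* Let $0<\det B\le1$, and choose rotations as in (A.10). For a uniformly drawn $i$, let $\psi$ be given by Lemma 3 for $BO_i$ on the unit cube. Extend $\psi-\mathrm{id}$ periodically. With $Z$ independent and uniform on the unit cube, put

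$$\Psi^\circ(y)=\delta\{\psi(y/\delta+Z)-Z\}.$$

The law $\nu$ of $\Psi^\circ(y)-y$ does not depend on $y$, and it is supported in the ball of radius $\delta\sqrt d$.

Let $\omega$ be the density of $\epsilon_t$. Choose a continuous $\omega_0$ with $0\le\omega_0\le3\omega/4$ and $\int\omega_0=1/2$, having compact support in $\{\omega>0\}$. For small $\delta$, uniform continuity gives $\omega_0*\nu\le\omega$.

With probability $1/2$, let $\Psi$ be $\Psi^\circ$ followed by an independent translation with density $2\omega_0$. Otherwise let $\Psi$ be a translation with density $2(\omega-\omega_0*\nu)$. Then $\Psi(y)-y$ has density $\omega$ for every $y$.

If the errors in Lemma 3 and (A.10) are small enough, then for all $y$ and all unit vectors $v$,

$$E\log|D\Psi(y)v|\ge\tfrac12\ell_1(B)-1,\qquad E\log\|D\Psi(y)\|\le\tfrac12\log\|B\|+1 .$$

Since $\lambda_1=\lim m^{-1}E\log\|D\Phi_m(X_0)\|$, successive conditioning gives

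$$\tfrac12\ell_1(B)-1-E\log^+\|Df(X_0)^{-1}\|\ \le\ \lambda_1\ \le\ \tfrac12\log\|B\|+1+E\log^+\|Df(X_0)\| .$$

Now take $B=\mathrm{diag}(b,b^{-1},1,\ldots,1)$ with $b$ large, or take $B$ to be a small multiple of the identity. ∎

*Proof of Theorem 3.* (a) Apply Lemma 5 with $B$ a small multiple of the identity, so that $E\|D\phi(x)\|^p\le\theta$ for all $x$. Then use the chain rule and the independence of the $\phi_t$.

(b) We have $g_{m+1}(y|x)=E\,g\{y|\Phi_m(x)\}\ge\inf g$. Differentiating under the expectation gives

$$|v^T\dot g_{m+1}(y|x)|\le\sup|\dot g|\;E|D\Phi_m(x)v| .$$

Substitute these two bounds in (3.2).

(c) Let $A_m$ be the infimum of the expected length of $\Phi_{lm}\circ\gamma$, over piecewise smooth paths $\gamma$ joining $U$ and $V$. By (C3), any such path contains $n$ consecutive arcs with end points $x_{i-1}$ and $x_i$. With probability at least $2q-1$, the map $\Phi_l$ sends one end of a given arc into $U$ and the other into $V$. The later maps are independent of $\Phi_l$, so

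$$A_{m+1}\ge n(2q-1)A_m .$$

Also $A_0>0$ is the distance between $U$ and $V$. Taking $\gamma$ to be a shortest path gives $A_m\le A_0\sup_xE\|D\Phi_{lm}(x)\|$, and the result follows. ∎

## References

Alberti, G. (1991). A Lusin type theorem for gradients. *J. Funct. Anal.*, **100**, 110–118.

Anosov, D.V. and Katok, A.B. (1970). New examples in smooth ergodic theory. Ergodic diffeomorphisms. *Trans. Moscow Math. Soc.*, **23**, 1–35.

Baxendale, P.H. (1989). Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. *Prob. Th. Rel. Fields*, **81**, 521–554.

Baxendale, P. and Harris, T.E. (1986). Isotropic stochastic flows. *Ann. Prob.*, **14**, 1155–1179.

Blumenthal, R.M. and Corson, H.H. (1970). On continuous collections of measures. *Ann. Inst. Fourier*, **20**, 193–199.

Bochi, J., Katok, A. and Rodriguez Hertz, F. (2022). Flexibility of Lyapunov exponents. *Ergod. Th. Dynam. Sys.*, **42**, 554–591.

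Brenier, Y. and Gangbo, W. (2003). $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. Partial Diff. Eq.*, **16**, 147–164.

Crutchfield, J.P., Farmer, J.D. and Huberman, B.A. (1982). Fluctuations and simple chaotic dynamics. *Phys. Rep.*, **92**, 45–82.

Douady, A. and Earle, C.J. (1986). Conformally natural extension of homeomorphisms of the circle. *Acta Math.*, **157**, 23–48.

Fan, J., Yao, Q. and Tong, H. (1996). Estimation of conditional densities and sensitivity measures in nonlinear dynamical systems. *Biometrika*, **83**, 189–206.

Furstenberg, H. and Kifer, Y. (1983). Random matrix products and measures on projective spaces. *Israel J. Math.*, **46**, 12–32.

Goldstein, P., Grochulska, Z. and Hajłasz, P. (2025). Constructing diffeomorphisms and homeomorphisms with prescribed derivative. *Adv. Math.*, **460**, 110020.

Hirsch, M.W. (1976). *Differential Topology.* Springer, New York.

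Jost, J., Kell, M. and Rodrigues, C.S. (2015). Representation of Markov chains by random maps: existence and regularity conditions. *Calc. Var. Partial Diff. Eq.*, **54**, 2637–2655.

Kifer, Y. (1986). *Ergodic Theory of Random Transformations.* Birkhäuser, Boston.

Ledrappier, F. (1986). Positivity of the exponent for stationary sequences of matrices. In *Lyapunov Exponents*, Lecture Notes in Math. **1186**, 56–73. Springer, Berlin.

Le Jan, Y. (1985). On isotropic Brownian motions. *Z. Wahr. verw. Geb.*, **70**, 609–620.

McCaffrey, D.F., Ellner, S., Gallant, A.R. and Nychka, D.W. (1992). Estimating the Lyapunov exponent of a chaotic system with nonparametric regression. *J. Amer. Statist. Assoc.*, **87**, 682–695.

Moser, J. (1965). On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, **120**, 286–294.

Newman, C.M. (1986). The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.*, **103**, 121–126.

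Peetre, J. (1975). A remark on Sobolev spaces. The case $0<p<1$. *J. Approx. Theory*, **13**, 218–228.

Quas, A.N. (1991). On representations of Markov chains by random smooth maps. *Bull. London Math. Soc.*, **23**, 487–492.

Shintani, M. and Linton, O. (2004). Nonparametric neural network estimation of Lyapunov exponents and a direct test for chaos. *J. Econometrics*, **120**, 1–33.

Sudakov, V.N. (1979). Geometric problems in the theory of infinite-dimensional probability distributions. *Proc. Steklov Inst. Math.*, **141**, 1–178.

Yao, Q. and Tong, H. (1994). On prediction and chaos in stochastic systems. *Phil. Trans. Roy. Soc.* A, **348**, 357–369.
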